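# Sharp Limits of the $l_1$-$l_r$ Penalty for Gaussian Sparse Reconstruction at Linear Sparsity, and a Transition at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the penalty $\|x\|_1-\epsilon\|x\|_r$ can improve on basis pursuit. The measurements are Gaussian and noiseless, and the signal has $k$ Gaussian nonzero entries, with $k$ proportional to the dimension $n$. Even if $r>1$ and $\epsilon\in(0,1]$ are chosen with knowledge of the signal and the matrix, with high probability at most $(2\lambda^2+o(1))\,k\log\log n/\log n$ measurements are saved, where $\lambda$ is an explicit constant. The bound is attained when $\epsilon=1$ and $r\to1$ fast enough. For fixed parameters, the optimization landscape changes at $r=(1+\sqrt5)/2$. Above this value, with probability tending to one, the measurement that makes the signal a strict local minimizer also makes it the global minimizer and the only stationary point. Below it, these events are separated by an expected number of measurements of exact order $n^{(1+r-r^2)/(r(2-r))}$. For the $l_1$-$l_{\sigma_q}$ penalty with $q$ fixed, the expected saving tends to a constant.**

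***Index Terms*—compressed sensing, difference of convex norms, lower bound, phase transition, stationary point**

## I. Introduction

A sparse vector $x\in\mathbb R^n$ is commonly reconstructed from the data $Ax$ by basis pursuit,

$$(l_1)\quad \min_z\{\|z\|_1: Az=Ax\}.$$

Wang [1] proposed to improve this model by subtracting a second norm $N$:

$$\min_z\{R(z):=\|z\|_1-\epsilon N(z): Az=Ax\},\qquad \epsilon\in(0,1]. \tag{1}$$

The choice $N=\|\cdot\|_r$ with $r>1$ gives the model $(P_r)$. The choice $N=\|\cdot\|_{\sigma_q}$, the sum of the $q$ largest magnitudes, gives the model $(P_{\sigma_q})$. The experiments in [1] use Gaussian signals and matrices, and indicate that these models need fewer measurements than $(l_1)$. It is also argued there that $(P_r)$ approximates the sparsity better as $r$ decreases to $1$. The convergence theorems of [1] concern stationary points only. This leaves two questions. How many measurements can be saved by tuning $r$ and $\epsilon$? And how many are lost by an algorithm that can only find a stationary point?

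For $(l_1)$ the required number of Gaussian measurements is well understood. Donoho and Tanner [2] located the phase transition. Amelunxen, Lotz, McCoy and Tropp [3] identified it with a statistical dimension, and Goldstein, Nourdin and Peccati [4] proved a central limit theorem for it. These methods use convexity, and for (1) they describe only local optimality of $x$.

For differences of norms, sufficient conditions of restricted isometry type appear in [5] and [6]. Tran and Webster [7] showed that the null space property of $(l_1)$ suffices for a large class of symmetric concave penalties. None of these results limits the possible gain. Thresholds for the separable $l_p$ penalty are studied in [8] and [9]. Entropy penalties, which are related to the limit $r\to1$, are studied in [10], with empirical transition curves. We know of no earlier lower bound that is sharp over all $r$ and $\epsilon$, and of no comparison of local and global recovery for (1) that is accurate to one measurement.

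We answer both questions asymptotically for the noiseless random model of [1], with sparsity $k$ proportional to $n$. The best saving over the whole family $(P_r)$ has order $k\log\log n/\log n$, and we find its constant. In particular, no tuning moves the Donoho–Tanner curve. For fixed parameters, local optimality, global optimality and uniqueness of the stationary point typically begin at the same measurement if $r$ exceeds the golden ratio. If $r$ is smaller, there is a polynomial gap.

Section II describes the random model and states the results for $(P_r)$. Section III treats $(P_{\sigma_q})$ with fixed $q$. Section IV presents the estimates on which the theorems rest. Section V concludes, and the proofs are collected in the last section.

## II. Difference of $l_1$ and $l_r$ norms ($r>1$)

### A. Random model and recovery thresholds

Throughout, $n\to\infty$ and $k/n\to\rho\in(0,1)$. The signal $x$ has a support $S$ of size $k$, on which its entries are independent standard normal variables. Let $A$ be an independent $n\times n$ standard Gaussian matrix, and let $A_m$ consist of its first $m$ rows. Scaling $x$ or orthonormalizing the rows, as in [1], does not affect recovery.

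A feasible $z$ is *stationary* for (1) if it minimizes $\|\cdot\|_1-\epsilon\langle v,\cdot\rangle$ over the feasible set for some $v\in\partial N(z)$. This is the usual first-order condition for a difference of convex functions, and every local minimizer satisfies it. Using the matrices $A_m$, we define four thresholds:

- $M_{\rm bp}$ is the least $m$ for which $x$ is the unique solution of $(l_1)$.
- $M_{\rm loc}$ is the least $m$ for which $x$ is a strict local minimizer of (1).
- $M_{\rm glob}$ is the least $m$ for which $x$ is the unique solution of (1).
- $M_{\rm st}$ is the least $m$ from which on $x$ is both the unique solution and the only stationary point of (1).

Thus $M_{\rm loc}\le M_{\rm glob}\le M_{\rm st}\le n$ almost surely.

Let $Z$ be standard normal. Define $\lambda>0$ and $\psi\in(\rho,1)$ by

$$\rho\lambda=(1-\rho)\mathbb E(|Z|-\lambda)_+,\qquad \psi=\rho(1+\lambda^2)+(1-\rho)\mathbb E(|Z|-\lambda)_+^2 .$$

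It is known that $M_{\rm bp}/n\to\psi$ in probability [2], [3]. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

### B. A lower bound for all parameters

Put $L=\log\log n/\log n$.

**Theorem 2.1:** Fix $\kappa>0$ and consider $(P_r)$ in the model above.

(a) W.o.p., simultaneously for all $r>1$ and $\epsilon\in(0,1]$,
$$M_{\rm glob}\ge M_{\rm bp}-(2\lambda^2+\kappa)kL .$$

(b) Let $\epsilon=1$ and $r=r_n>1$ with $(r_n-1)\log n\to\alpha\in[0,\infty)$. Put $\chi=\alpha/(e^\alpha-1)$, with $\chi=1$ for $\alpha=0$. Then w.o.p.
$$\big|M_{\rm bp}-M_{\rm glob}-2\lambda^2\chi\, kL\big|\le\kappa kL .$$

The case $\alpha=0$ shows that the constant in (a) is sharp. So letting $r$ tend to $1$, as suggested in [1], can achieve the best saving, but this saving is a vanishing fraction of the measurements.

*Remark 2.2:* Part (a) cannot be obtained from descent directions at $x$. When $\alpha=0$ in (b), we have $M_{\rm loc}=k+o(n)$ w.o.p., far below $M_{\rm glob}=\psi n+o(n)$. This is verified after the proof of Theorem 2.1.

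### C. Local minimizers, global minimizers and stationary points

Let $\varphi=(1+\sqrt5)/2$. For $1<r<2$ put

$$\beta=\frac{1+r-r^2}{r(2-r)} .$$

This exponent is positive exactly when $r<\varphi$.

**Theorem 2.3:** Fix $r>1$ and $\epsilon\in(0,1]$, and consider $(P_r)$ in the model above. There are constants $c,C>0$, depending on $\rho,r,\epsilon$, such that the following hold for large $n$.

(a) If $r>\varphi$, then $\mathbb E(M_{\rm st}-M_{\rm loc})\to0$. In particular,
$$\mathbb P(M_{\rm loc}=M_{\rm glob}=M_{\rm st})\to1 .$$

(b) If $r=\varphi$, then $\mathbb E(M_{\rm st}-M_{\rm loc})\le C\log^3n$.

(c) If $r<\varphi$, then
$$cn^\beta\le\mathbb E(M_{\rm glob}-M_{\rm loc})\le\mathbb E(M_{\rm st}-M_{\rm loc})\le Cn^\beta ,$$
and $M_{\rm glob}-M_{\rm loc}\ge cn^\beta/\log^4n$ w.o.p.

Here is an informal reason for the golden ratio. At the local threshold, move from $x$ by about $\tau$ per coordinate in the best feasible direction. About $n\tau$ small entries of $x$ change sign, at a cost of order $n\tau^2$. The new nonzero entries increase the $l_r$ norm by about $n^{1/r}\tau^r$. The two effects balance at $n\tau=n^\beta$, which exceeds one exactly when $r^2<r+1$.

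The proof also locates the thresholds for fixed $r$.

**Corollary 2.4:** In the setting of Theorem 2.3, each $M\in\{M_{\rm loc},M_{\rm glob},M_{\rm st}\}$ satisfies
$$\mathbb E(M_{\rm bp}-M)=\left(\frac{2\epsilon\lambda^2\,\mathbb E|Z|^{r-1}}{(\mathbb E|Z|^r)^{1-1/r}}+o(1)\right)k^{1/r}.$$

*Remark 2.5:* The algorithms of [1] take $\epsilon<1$ and seek stationary points $z_\mu$ of $\frac12\|A_m(z-x)\|_2^2+\mu R(z)$ for decreasing $\mu$. Such a point satisfies, for some $v_\mu\in\partial N(z_\mu)$ and every feasible $y$,
$$\tfrac1{2\mu}\|A_m(z_\mu-x)\|_2^2+\|z_\mu\|_1-\epsilon\langle v_\mu,z_\mu\rangle\le\|y\|_1-\epsilon\langle v_\mu,y\rangle .$$
Since $\|v_\mu\|_\infty\le1$, the points $z_\mu$ are bounded, and their cluster points as $\mu\to0$ are feasible and stationary for (1). Hence $z_\mu\to x$ whenever $m\ge M_{\rm st}$, regardless of the initialization.

## III. Difference of $l_1$ and $l_{\sigma_q}$ norms

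Good recovery is reported in [1] even for $q=1$. For any fixed $q$, however, the expected advantage over $(l_1)$ stays bounded.

**Theorem 3.1:** Fix $q\ge1$ and $\epsilon\in(0,1]$, and consider $(P_{\sigma_q})$ in the model of Section II-A. Then $\mathbb E(M_{\rm st}-M_{\rm loc})\to0$ and
$$\mathbb E(M_{\rm bp}-M_{\rm glob})\to\epsilon(2-\epsilon)\,q\,\lambda^2 .$$

The main experiments of [1] have $\rho\approx1/24$ and $\epsilon=0.9$, so that $\lambda\approx1.46$ and $\psi\approx0.18$. With these parameters, $(P_{\sigma_1})$ saves in the limit about $2.1$ measurements out of $0.18\,n$.

## IV. Bound theory for the null space

Changing the signs of columns, we may assume that $x_i>0$ on $S$. Constants depend only on $\rho$, and on $r,q,\epsilon$ when these are fixed.

We will intersect polynomially many events that hold w.o.p., always with uniform probability bounds. All thresholds lie in $[0,n]$, so the exceptional events change their expectations by $o(1)$. The average over $S$ of a fixed positive power of $x_i$, or of $\log^2x_i$, is within $o(1)$ of its mean w.o.p., because all moments are finite.

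For $h\in\mathbb R^n$ write
$$s=s(h)=\|h_{S^c}\|_1,\qquad \tau=\min\{s/n,1\}.$$
For $w\in\mathbb R^S$ define
$$\gamma_m(w)=\sup\{-\langle w,h_S\rangle: A_mh=0,\ s(h)\le1\},\qquad M(w)=\min\{m:\gamma_m(w)<1\}.$$
The sequence $\gamma_m(w)$ is nonincreasing in $m$. For $t>0$, the number $M(w/t)$ is the first $m$ with $\gamma_m(w)<t$.

The first lemma applies the conic integral geometry of [3].

**Lemma 4.1:** Let $w\ne0$ be deterministic. Almost surely $\gamma_m(w)\neq1$ for all $m$. There is a function $d=d_{n,k}$ such that
$$\mathbb EM(w)=d(\|w\|_2)+\tfrac12,\qquad |M(w)-d(\|w\|_2)|\le n^{2/3}\ \text{ w.o.p.}$$
If $a^2/k\to1$ and $b^2/k\to1$, then $d(a)=(\psi+o(1))n$ and
$$d(a)-d(b)=(\lambda^2+o(1))(a^2-b^2). \tag{2}$$

In both models the gradient $u=\nabla N(x)$ exists almost surely and vanishes off $S$. With $w=\mathbf 1-\epsilon u_S$ we have $R(x+h)-R(x)=\langle w,h_S\rangle+s(h)+o(\|h\|_2)$ as $h\to0$. Therefore, almost surely,
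$$M_{\rm bp}=M(\mathbf 1),\qquad M_{\rm loc}=M(\mathbf 1-\epsilon u_S). \tag{3}$$

Put $m_0=\lceil(\rho+\psi)n/2\rceil$. By Lemma 4.1, $M(w)>m_0$ w.o.p. whenever $\|w\|_2^2/k\to1$. So it suffices to study $m\ge m_0$.

The next lemma shows that $\gamma_m(w)$ depends almost only on the length of $w$. Part (a) follows from Kashin's theorem. Part (b) uses a symmetry argument of Schechtman [11].

**Lemma 4.2:** (a) There is a constant $K$ such that w.o.p.
$$\|h\|_2\le Ks(h)/\sqrt n\quad\text{for all }h\in\ker A_{m_0}. \tag{4}$$

(b) Let $w\neq0$ and $w'$ be independent of $A$. W.o.p., for all $m\ge m_0$,
$$\Big|\gamma_m(w')-\frac{\|w'\|_2}{\|w\|_2}\gamma_m(w)\Big|\le\frac{\log n}{n}\|w'-w\|_2. \tag{5}$$

Call a weight $w=w(x)\in[0,1]^S$ *regular* if, w.o.p., $w_i\ge1/2$ at the $\lfloor k/2\rfloor$ indices with smallest $x_i$. Define
$$F_w(h):=\|x+h\|_1-\|x\|_1-\langle\mathbf 1-w,h_S\rangle=\langle w,h_S\rangle+s+2\sum_{i\in S}(-h_i-x_i)_+ .$$
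The last sum is the cost of sign changes. The following two-sided estimate of $F_w$ is our main tool. It applies down to $s=\log^3n$.

**Lemma 4.3:** Let $w$ be regular. There are constants $c_0,C_0>0$, depending only on $\rho$, with the following properties.

(a) W.o.p., for all $m\ge m_0$, $h\in\ker A_m$ and $\Gamma\ge\max\{\gamma_m(w),1/2\}$,
$$F_w(h)\ge(1-\Gamma)s+c_0\tau s\,\mathbb 1\{s\ge\log^3n\}. \tag{6}$$

(b) Let $\tau$ be deterministic with $\log^3n\le n\tau\le n$. W.o.p., for each $m_0\le m<n$ there is $h\in\ker A_m$ with $s(h)=n\tau$ and
$$F_w(h)\le(1-\gamma_m(w)+C_0\tau)s. \tag{7}$$

**Lemma 4.4:** Let $w$ be regular. W.o.p., $\gamma_m(w)-\gamma_{m+1}(w)\le C\log^4n/n$ for all $m_0\le m<n$ with $\gamma_m(w)\ge1/2$.

To obtain bounds that are uniform as $r\to1$, put
$$\theta=1-\frac1r,\qquad H(z)=\frac1\theta\log\frac{\|z\|_1}{\|z\|_r},\qquad \ln_rt=\frac{t^{r-1}-1}{r-1}.$$
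Here $H(z)$ is the Rényi entropy of order $r$ of $|z|/\|z\|_1$.

**Lemma 4.5:** W.o.p., the following hold for all $1<r\le2$ and all $z=x+h$ with $h\in\ker A_{m_0}$, with constants depending only on $\rho$. First,
$$c(n+s)\le\|z\|_1\le C(n+s),\qquad \log n-C\le H(z)\le\log n. \tag{8}$$
Second, if $h\ne0$ and $p=s/\|z\|_1$, then
$$H(z)-H(x)=\omega\,\big(D+O(s/n)\big), \tag{9}$$
where $e^{-C(r-1)}\le\omega\le1$ and $-p\ln_r(K^2p)\le D\le p\log(1/p)$.

## V. Conclusion

For Gaussian signals and noiseless Gaussian measurements at linear sparsity, the best saving of the family $(P_r)$ over basis pursuit is $(2\lambda^2+o(1))k\log\log n/\log n$. For fixed $r$ above the golden ratio, finding a stationary point typically requires no more measurements than global minimization. For fixed $r$ below it, the signal is a local but not a global minimizer over a polynomially long range of $m$.

The results are asymptotic, and the error terms in Theorem 2.1 decay slowly. We have not determined the constants in Theorem 2.3(c) or the exact behavior at $r=\varphi$. Theorem 3.1 does not cover $q$ growing with $n$, as it does in the continuation scheme of [1].

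## VI. Proofs

### Proof of Lemma 4.1

For $m<k$, almost surely $\gamma_m(w)=\infty$. For $m\ge k$, the feasible set defining $\gamma_m$ is almost surely a polytope. Replacing $A_S$ by $A_SU$, with $U$ orthogonal, preserves the law of $A$ and turns $\gamma_m(w)$ into $\gamma_m(Uw)$. For an independent uniform $U$, almost surely no vertex $h$ has $\langle Uw,h_S\rangle=-1$. This proves the first assertion.

Almost surely, $M(w)$ is the first $m$ for which $\ker A_m$ meets the cone
$$\mathcal D=\{h:\langle w,h_S\rangle+s(h)\le0\}$$
only at $0$. This cone is closed and convex, and it is not a subspace. Let $v_j$ be its conic intrinsic volumes and let $\delta=\sum_jjv_j$. We use three facts from [3] (formula (5.10), Theorem I and Proposition 2.4):

- $\mathbb P(M(w)>m)=2(v_{m+1}+v_{m+3}+\cdots)$.
- $\mathbb P(|M(w)-\delta|>t\sqrt n+1)\le8e^{-t^2/8}$ for $t>0$.
- $\delta=\mathbb E\,{\rm dist}^2(g,\mathcal D^\circ)$, where $g$ is standard Gaussian and $\mathcal D^\circ$ is the polar cone.

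At $m=0$ the first fact gives $\sum_{j\text{ odd}}v_j=1/2$. Summing it over $m$ gives $\mathbb EM(w)=2\sum_j\lceil j/2\rceil v_j=\delta+1/2$. The second fact gives the concentration.

The polar cone is generated by the vectors $(w,y)$ with $\|y\|_\infty\le1$. With $a=\|w\|_2$ and $\xi=\langle g_S,w\rangle/a$, we obtain $\delta=d(a):=\mathbb E\min_{t\ge0}J_a(t)$, where
$$J_a(t)=\|g_S\|_2^2-2ta\xi+t^2a^2+\sum_{i\notin S}(|g_i|-t)_+^2. \tag{10}$$

Let $\hat t$ minimize $J_a$, and let $t_a>0$ minimize $\mathbb EJ_a$. If $a^2/k\to1$, then $t_a\to\lambda$. The variable $J_a'(t_a)$ has mean zero and variance $O(n)$. Strong convexity gives
$$|\hat t-t_a|\le\frac{|J_a'(t_a)|}{2a^2},\qquad 0\le J_a(t_a)-J_a(\hat t)\le\frac{J_a'(t_a)^2}{4a^2}.$$
Hence $\mathbb E(\hat t-t_a)^2=O(1/n)$ and $d(a)=\mathbb EJ_a(t_a)+O(1)=(\psi+o(1))n$. By the envelope theorem,
$$d'(a)=\mathbb E(2a\hat t^2-2\hat t\xi)=2a(\lambda^2+o(1)).$$
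Integration gives (2). □

### Proof of Lemma 4.2

(a) We use two standard facts, each with exponentially small failure probability [12], [13]. A Gaussian matrix with at least $cn$ rows and at most $n$ columns satisfies $\|y\|_2\le C\|y\|_1/\sqrt n$ on its kernel. Also, $\|A_{m_0}\|\le C\sqrt n$, and the submatrix $(A_{m_0})_S$ has least singular value at least $c\sqrt n$, since $m_0-k\ge cn$.

Project the equation $A_{m_0}h=0$ onto the orthogonal complement of the range of $(A_{m_0})_S$. This places $h_{S^c}$ in the kernel of a Gaussian matrix with $m_0-k$ rows, so $\|h_{S^c}\|_2\le Cs/\sqrt n$. The singular value bounds give $\|h_S\|_2\le C\|h_{S^c}\|_2$.

(b) Put $w''=w\|w'\|_2/\|w\|_2$, $y_0=(w'+w'')/2$ and $y=(w'-w'')/2$. Then $y\perp y_0$ and $\|y\|_2\le\|w'-w\|_2$. The left side of (5) has the law of
$$|\gamma_m(Uy_0+Uy)-\gamma_m(Uy_0-Uy)|,$$
where $U$ is an independent uniform orthogonal matrix. This vanishes if $y_0=0$ or $y=0$.

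Otherwise, condition on $Uy_0$ and on a matrix $A$ satisfying (4). Then $\gamma_m$ is $K/\sqrt n$-Lipschitz, and $Uy$ is uniform on a sphere in $(Uy_0)^\perp$. The difference above is an odd, $2K/\sqrt n$-Lipschitz function of $Uy$. By concentration on the sphere [13], its modulus exceeds $\|y\|_2\log n/n$ with probability at most $2e^{-c\log^2n}$. A union bound over $m$ completes the proof. □

### Proof of Lemma 4.3

(a) Let $T_j\subset S$ index the $j$ smallest entries of $x_S$, where $1024\log^2n\le j\le k/4$. By Chernoff's bound, w.o.p. $\max_{i\in T_j}x_i\le C_1j/n$ for all these $j$.

Let $w^j$ be $w$ with its entries on $T_j$ set to zero. Regularity gives $\|w^j\|_2/\|w\|_2\le1-j/(8n)$, and $\|w^j-w\|_2\le\sqrt j$. By (5),
$$\gamma_m(w^j)\le\Gamma-\frac j{16n}+\frac{\sqrt j\log n}{n}\le\Gamma-\frac j{32n}.$$
Since $2t_+\ge w_it$ for all real $t$, every $h\in\ker A_m$ satisfies
$$F_w(h)\ge\langle w^j,h_S\rangle+s-\sum_{i\in T_j}x_i\ge(1-\Gamma)s+\frac{js}{32n}-\frac{C_1j^2}{n}.$$
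If $s\ge\log^3n$, take $j=\lfloor c'n\tau\rfloor$ with $c'=\min\{\rho/8,1/(64C_1)\}$. The last two terms then sum to at least $c'\tau s/128$. If $s<\log^3n$, use $F_w(h)\ge\langle w,h_S\rangle+s\ge(1-\Gamma)s$.

(b) Fix $m$, and choose $h\in\ker A_m$ with $s=n\tau$ and $-\langle w,h_S\rangle=\gamma_m(w)s$. Given $(x,A)$, let $Q$ be uniform among the orthogonal matrices fixing $w$. Replace $A_S$ by $A_SQ$ and $h_S$ by $Q^Th_S$. This preserves the joint law of $(x,A)$, the value $\gamma_m(w)$ and the stated properties of $h$. So it suffices to prove (7) after this replacement.

Let $\Pi$ be the projection onto $w^\perp$, and let $g\in\mathbb R^S$ be an independent standard Gaussian vector. Conditionally on the original $(x,A)$, the vector $Q^Th_S$ has the law of
$$b_1w+b_2\,\Pi g/\|\Pi g\|_2.$$
By (4) and $\|w\|_2\ge c\sqrt n$, we have $|b_1|\le C\tau$ and $0\le b_2\le K\tau\sqrt n$. W.o.p., $\|\Pi g\|_2\ge\sqrt k/2$ and $\|\Pi g-g\|_\infty\le1$. So the $i$th coordinate has modulus at most $C_2\tau(1+|g_i|)$.

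The cost of sign changes is therefore at most
$$2\sum_{i\in S}\big(C_2\tau(1+|g_i|)-x_i\big)_+.$$
These terms are independent. Each has mean $O(\tau^2)$, because $x_i$ has a bounded density. W.o.p. all $|g_i|\le\log n$, and then each term is $O(\tau\log n)$. Chernoff's bound for the truncated terms shows that their sum is at most $C_0n\tau^2$, except with probability $e^{-cn\tau/\log n}$. This gives (7), and we take a union bound over $m$. □

### Proof of Lemma 4.4

Adjoin an independent Gaussian column $a_0$ to $A_{m+1}$, and count it as part of the support. Put
$$f(t)=\sup\{-th_0-\langle w,h_S\rangle: h_0a_0+A_{m+1}h=0,\ s(h)\le1\}.$$
This function is convex, and $\inf_tf(t)=\gamma_{m+1}(w)$ by the minimax theorem.

Rotate the rows so that $a_0$ is parallel to the last coordinate vector. The rotated $A_{m+1}$ is still standard Gaussian, and only its first $m$ rows constrain $h$ in $f(0)$. Thus $(f(0),\inf f)$ has the law of $(\gamma_m(w),\gamma_{m+1}(w))$.

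Apply Lemma 4.2 in dimensions $(n+1,k+1)$, with $t_0=\log^2n$. W.o.p., $f(0)\le K$ and
$$f(\pm t_0)=f(0)\sqrt{1+t_0^2/\|w\|_2^2}+O(\log^3n/n).$$
If $f(0)\ge1/2$, it follows that $0<f(\pm t_0)-f(0)\le C\log^4n/n$. By convexity, the minimum of $f$ is attained in $[-t_0,t_0]$. On that interval, $f(t)\ge2f(0)-f(-t)\ge f(0)-C\log^4n/n$. □

### Proof of Lemma 4.5

By (4), $\|h\|_1\le Ks$. Hence
$$\max\{s,\|x\|_1-Ks\}\le\|z\|_1\le\|x\|_1+Ks,\qquad \|z\|_2\le C(n+s)/\sqrt n .$$
This gives the first part of (8), and also $\|z\|_2\le C\|z\|_1/\sqrt n$. The second part follows because Rényi entropy is at most $\log n$ and is nonincreasing in its order.

Put $X=nx/\|x\|_1$, $Y=n|z|/\|z\|_1$ and $\Phi(t)=t\ln_rt$. Then
$$e^{(r-1)(\log n-H(z))}=1+\frac{r-1}{n}\sum_i\Phi(Y_i),$$
and likewise for $x$. The mean value theorem and (8) give
$$H(z)-H(x)=\frac\omega n\sum_i\big(\Phi(X_i)-\Phi(Y_i)\big),\qquad e^{-C(r-1)}\le\omega\le1 .$$

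Consider first $i\in S$. The function $\Phi$ is convex, with $\Phi(0)=0$, $\Phi(t)/t\ge\log t$ and $\Phi'(t)\le2t$. Its slope between $X_i$ and $Y_i$ therefore lies between $\log X_i$ and $2(X_i+Y_i)$. The vectors $X$, $Y$ and $(\log X_i)_{i\in S}$ have Euclidean norm $O(\sqrt n)$. Moreover,
$$\|Y-X\|_2\le\frac n{\|x\|_1}\Big(\|h\|_2+\frac{\|z\|_2}{\|z\|_1}\|h\|_1\Big)\le\frac{Cs}{\sqrt n}.$$
By the Cauchy–Schwarz inequality, $n^{-1}\sum_{i\in S}(\Phi(X_i)-\Phi(Y_i))=O(s/n)$.

The remaining contribution is $D=-n^{-1}\sum_{i\notin S}Y_i\ln_rY_i$. Here $\sum_{i\notin S}Y_i=np$, and $\sum_{i\notin S}Y_i^2\le nK^2p^2$ by (4). Since $\ln_r\ge\log$, Jensen's inequality for $t\log t$ gives $D\le p\log(1/p)$. Jensen's inequality for the increasing concave function $\ln_r$, with weights $Y_i/(np)$, gives $-D\le p\ln_r(K^2p)$. □

### Proof of Theorem 2.1

For $1<r\le2$ we have $R(z)=\|z\|_1(1-\epsilon e^{-\theta H(z)})$. Let $m\ge m_0$ and let $z$ be feasible. By (8) and the mean value theorem,
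$$\log\frac{R(z)}{R(x)}=\log\frac{\|z\|_1}{\|x\|_1}+\zeta\,\big(H(z)-H(x)\big),\qquad \zeta=\frac{\epsilon\theta}{e^{\theta H_*}-\epsilon}, \tag{11}$$
where $H_*=\log n+O(1)$. We always have $0<\zeta\le1/H_*$. In case (b), $\zeta=(\chi+o(1))/\log n$.

Set $\chi=1$ in case (a). Then $\zeta\le(\chi+o(1))/\log n$ uniformly in both cases. Fix $\kappa'\in(0,\chi)$.

*Failure.* Suppose that $\gamma_m(\mathbf 1)\ge1+(\chi+\kappa')L$. Apply Lemma 4.3(b) with $w=\mathbf 1$ and $\tau=1/\log n=o(L)$. It gives a feasible $z=x+h$, not depending on $r$ or $\epsilon$, with
$$\|z\|_1-\|x\|_1\le-(\chi+\kappa'-o(1))Ls. \tag{12}$$
Here $\|z\|_1/\|x\|_1\to1$, and $p=s/\|z\|_1$ has order $1/\log n$. By (9), $H(z)-H(x)\le(1+o(1))p\log\log n$. So for $r\le2$, the right side of (11) is at most $(-\kappa'+o(1))Lp<0$.

For $r>2$, we have $|\|z\|_r-\|x\|_r|\le\|h\|_2\le Ks/\sqrt n=o(Ls)$, and (12) again gives $R(z)<R(x)$. The point $z$ remains feasible when rows are deleted. Hence w.o.p., for all the parameters under consideration,
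$$M_{\rm glob}\ge M\big(\mathbf 1/(1+(\chi+\kappa')L)\big). \tag{13}$$

*Success in case (b).* Suppose that $\gamma_m(\mathbf 1)<1+(\chi-\kappa')L$, and let $z=x+h\ne x$ be feasible.

If $\tau\le2L/c_0$, then (6) gives
$$\log\frac{\|z\|_1}{\|x\|_1}\ge\frac{\|z\|_1-\|x\|_1}{\|z\|_1}\ge-(\chi-\kappa')Lp .$$
In this range $p$ has order $s/n$, and $p\le CL$. Since $(r-1)\log\log n\to0$, we have $\omega\to1$ and $-\ln_r(K^2p)\ge(1-o(1))\log\log n$. So (9) gives $H(z)-H(x)\ge(1-o(1))p\log\log n$. The right side of (11) is at least $(\kappa'-o(1))Lp>0$.

If $\tau>2L/c_0$, then (6) gives $\|z\|_1-\|x\|_1\ge c_0\tau s/2$. The first term in (11) is therefore at least $c\tau^2$. Also $H(z)-H(x)\ge-C\tau$, by (9) when $s\le n$ and by (8) when $s>n$. The right side of (11) is at least $c\tau^2-C\tau/\log n>0$. Hence w.o.p.
$$M_{\rm glob}\le M\big(\mathbf 1/(1+(\chi-\kappa')L)\big). \tag{14}$$

For fixed $t>0$, Lemma 4.1 and (3) give
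$$M_{\rm bp}-M(\mathbf 1/(1+tL))=(2\lambda^2t+o(1))kL\quad\text{w.o.p.}$$
Taking $\kappa'$ small in (13) and (14) proves both parts. □

To verify Remark 2.2, note that the local weights satisfy
$$0\le w_i=1-(x_i/\|x\|_r)^{r-1}\le(r-1)\log(\|x\|_1/x_i).$$
So $\|w\|_2^2=o(n)$ w.o.p. when $\alpha=0$. Taking a large fixed $t$ in (10) gives $d(\|w\|_2)\le k+o(n)$. Since $M(w)\ge k$ almost surely, the claim follows from Lemma 4.1.

### Proof of Theorem 2.3

Let $u=\nabla N(x)$ and $w=\mathbf 1-\epsilon u_S$. We begin with a criterion valid for both models. For $v\in\partial N(x+h)$ put $B=\langle v-u,h\rangle\ge0$. Suppose that
$$F_w(h)>B\quad\text{for all }h\in\ker A_m\setminus\{0\}\text{ and }v\in\partial N(x+h). \tag{15}$$
Then $\|x+h\|_1-\|x\|_1>\epsilon\langle v,h\rangle$, so $x+h$ is not stationary. Since $\langle v,h\rangle\ge N(x+h)-N(x)$, we also get $R(x+h)>R(x)$. Condition (15) persists when rows are added, so it implies $M_{\rm st}\le m$.

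Now let $N=\|\cdot\|_r$, so that $u_i=(x_i/\|x\|_r)^{r-1}$. W.o.p., $\|x\|_r$ has order $n^{1/r}$ and $\max_iu_i=o(1)$. Thus $w$ is regular and $\|w\|_2^2=(1+o(1))k$. For $r<2$ put $\tau_*=n^{\beta-1}$, which satisfies $\tau_*^{2-r}=n^{1/r-1}$.

*Upper bounds.* Let $r_0=\min\{r,2\}$. The space $l_r$ has modulus of smoothness of power type $r_0$ [14], that is,
$$N(x+y)+N(x-y)-2N(x)\le C\,N(y)^{r_0}/N(x)^{r_0-1}.$$
By convexity, $\langle v,h\rangle\le N(x+2h)-N(x+h)$, and $N(x+th)\ge N(x)+t\langle u,h\rangle$ for all real $t$. Using $t=1$ and $t=-2$ gives $B\le N(x+2h)+N(x-2h)-2N(x)$. We also have $B\le2N(h)$.

By (4), $N(h)\le Kn^{1/r-1}s$ for $r<2$, and $N(h)\le Ks/\sqrt n$ for $r\ge2$. Use the first bound on $B$ when $s\le n$ and the second when $s>n$. This yields
$$\frac Bs\le\begin{cases}C\tau_*^{2-r}\tau^{r-1},&r<2,\\ Cn^{-1/r}\tau,&r\ge2.\end{cases} \tag{16}$$

Suppose that $r<\varphi$. For a large constant $C'$, the condition $\tau>C'\tau_*$ implies both $B<c_0\tau s$ and $s\ge\log^3n$. For $\tau\le C'\tau_*$ we have $B\le\eta s$ with $\eta=C''n^{\beta-1}$.

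Suppose that $r\ge\varphi$. Then $s\ge\log^3n$ implies $B<c_0\tau s$, because $\tau_*\le1/n$ when $\varphi\le r<2$. For $s<\log^3n$ we have $B\le\eta s$, where
$$\eta=Cn^{-1-\nu}\log^3n,\qquad \nu=\begin{cases}r-1-1/r,&r<2,\\ 1/r,&r\ge2.\end{cases}$$
Note that $\nu=0$ at $r=\varphi$, and $\nu>0$ for $r>\varphi$.

In either case, (6) shows that $\gamma_m(w)<1-\eta$ implies (15). So $M_{\rm st}\le M(w/(1-\eta))$ w.o.p. Conditioning on $x$ and using (3) and Lemma 4.1, we obtain
$$\mathbb E(M_{\rm st}-M_{\rm loc})\le Cn\eta+o(1).$$
This proves all the upper bounds. The probability statement in (a) follows because the difference is a nonnegative integer.

*Lower bounds.* Let $r<\varphi$. Take $h$ from Lemma 4.3(b) with $\tau=c_1\tau_*$, where $c_1\in(0,1)$ is a constant. By concavity of $t^{1/r}$ and convexity of $N$,
$$N(x+h)\ge\|x_S+h_S\|_r+\frac{\|h_{S^c}\|_r^r}{rN(x+h)^{r-1}}\ge N(x)+\langle u,h\rangle+c\,\tau_*^{2-r}\tau^{r-1}s .$$
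Here we used $\|h_{S^c}\|_r^r\ge n^{1-r}s^r$ and $N(x+h)\le Cn^{1/r}$. Together with (7), this gives
$$R(x+h)-R(x)\le\big(1-\gamma_m(w)+(C_0c_1-\epsilon c\,c_1^{r-1})\tau_*\big)s .$$

Since $r<2$, we can fix $c_1$ so small that $\eta_0:=\frac12(\epsilon c\,c_1^{r-1}-C_0c_1)\tau_*$ is positive. Then $x$ is not a solution whenever $m\ge m_0$ and $\gamma_m(w)\ge1-\eta_0$. Hence w.o.p.
$$M_{\rm glob}\ge M(w/(1-\eta_0)).$$
Lemma 4.1 now gives $\mathbb E(M_{\rm glob}-M_{\rm loc})\ge cn^\beta$.

Finally, $\gamma_m(w)$ falls by more than $\eta_0$ between $m=M(w)-1$ and $m=M(w/(1-\eta_0))$. By Lemma 4.4, w.o.p. this takes at least $cn^\beta/\log^4n$ steps. □

### Proof of Corollary 2.4

W.o.p.,
$$k-\|w\|_2^2=(2\epsilon+o(1))\sum_iu_i=(2\epsilon+o(1))\frac{\sum_ix_i^{r-1}}{(\sum_ix_i^r)^{1-1/r}}.$$
By (3) and Lemma 4.1, this proves the claim for $M_{\rm loc}$. Theorem 2.3 gives $\mathbb E(M_{\rm st}-M_{\rm loc})=o(n^{1/r})$, because $\beta<1/r$ for $1<r<2$. □

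### Proof of Theorem 3.1

Now $u$ is the indicator of the $q$ largest entries of $x$. The weight $w=\mathbf 1-\epsilon u_S$ is regular, and $k-\|w\|_2^2=\epsilon(2-\epsilon)q$. By (3) and Lemma 4.1,
$$\mathbb E(M_{\rm bp}-M_{\rm loc})\to\epsilon(2-\epsilon)q\lambda^2.$$
It remains to prove that $\mathbb E(M_{\rm st}-M_{\rm loc})\to0$.

Let $m\ge m_0$ and $\gamma_m(w)<1$. We examine the inequality in (15) for a nonzero $h\in\ker A_m$. Since $\|v\|_1\le q$, we have $B\le2q\|h\|_\infty\le2qKs/\sqrt n$. So (6) gives $F_w(h)>B$ when $s\ge\Lambda\sqrt n$, where $\Lambda=2qK/c_0$.

Let $s<\Lambda\sqrt n$. Then $\|h\|_\infty\le K\Lambda$, while w.o.p. the $q$th largest entry of $x$ exceeds $2K\Lambda$. Hence $v$ is supported in $S$, and $B\le2q\|h_S\|_\infty$.

By (5), $\gamma_m(w\pm4qe_i)\le1+\eta$ for all $i\in S$, where $\eta=C\log n/n$. Therefore
$$2B\le4q\|h_S\|_\infty\le\langle w,h_S\rangle+(1+\eta)s\le F_w(h)+\eta s .$$
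So it suffices to have $F_w(h)>\eta s$. By (6), this holds if $s\ge\log^3n$, and it holds for every $s>0$ if $\gamma_m(w)<1-\eta$.

Let $\Delta$ be the gap between the $q$th and $(q+1)$th largest entries of $x$. If $\Delta\ge n^{-1/4}$ and $s<\log^3n$, then $\|h\|_\infty<\Delta/2$ by (4). In that case $v=u$ and $B=0<F_w(h)$. We conclude that, w.o.p.,
$$M_{\rm st}-M_{\rm loc}\le\mathbb 1\{\Delta<n^{-1/4}\}\,\big(M(w/(1-\eta))-M(w)\big).$$

Given $x$, the last factor has mean $O(\log n)$ by Lemma 4.1. Given that the $(q+1)$th largest entry equals $y$, the $q$ larger entries are independent copies of $|Z|$ conditioned to exceed $y$. Their density is at most $1+y$. So $\mathbb P(\Delta<n^{-1/4})=O(n^{-1/4}\log n)$, and $\mathbb E(M_{\rm st}-M_{\rm loc})\to0$. □
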